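# A Spectral Algorithm for Planar Latent Ising Models with an Observed Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn the distribution of a latent tree model from small marginals, without recovering its parameters. Guarantees for latent models with loops have needed restrictions such as small treewidth, large girth, weak interactions or small Markov blankets. We study zero-field Ising models on arbitrary planar graphs, with observed variables attached through arbitrary channels along a single face. We prove that if the couplings are ferromagnetic up to spin flips, the joint distribution of the observed variables can be learned in total variation from pair marginals in polynomial time. Neither the graph nor the order of the observed variables around the face needs to be known. If the order is given, the couplings may have any signs. The bounds are independent of the number of hidden variables, the depth, the degrees, the treewidth, the coupling strengths and all singular values. The output is a formula and a sampler for the distribution; the hidden graph is not recovered.

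## 1 Introduction

Hidden variables let a graphical model describe long-range dependence through local interactions. Trees are the best understood case, but a tree forces all dependence between two branches through a single variable. Lattices, and multiscale models in which neighboring regions share parents, avoid this bottleneck by having loops. They are usually fitted by expectation maximization, which may stop at a poor local optimum.

For prediction, only the distribution of the observed variables matters. This is especially relevant in the presence of loops, where very different hidden graphs can give the same distribution.

Building on Mossel & Roch (2006) and Hsu et al. (2009), Parikh et al. (2011) expressed the joint distribution of a latent tree through marginals of triples. Their algorithm is given the tree, and its guarantee depends on the depth and on singular values of pair marginals. They proposed loopy models as a next step. For trees with two states, spectral conditions are unnecessary (Cryan et al., 2001). For zero-field Ising trees with $n$ leaves, Kandiros et al. (2023) use $\tilde O(n^4/\epsilon^2)$ samples when the tree is known and $\tilde O(n^{14}/\epsilon^6)$ when it is not.

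Existing results with loops limit how far hidden dependence can spread. The junction tree algorithm of Parikh et al. (2012) needs a known structure and rank conditions, and is exponential in the treewidth. Anandkumar & Valluvan (2013) assume large girth and correlation decay. Bresler et al. (2019) learn ferromagnetic models at a cost exponential in the size of the observed Markov blankets. Moitra et al. (2021) work at high temperature and in transportation distance. Johnson et al. (2016) use planarity to fit fully observed Ising models. Galashin & Pylyavskyy (2020) reconstruct planar networks from exact boundary correlations in a known order.

In this paper, we give a polynomial-time algorithm for a class of loopy models that needs none of these restrictions. The hidden variables form a zero-field Ising model on any planar graph, and the observed variables lie along one face. For ferromagnetic couplings, the algorithm needs no structural information (Theorem 2). For arbitrary signs, it needs only the order around the face (Theorem 1). The class contains all zero-field Ising trees, but not latent trees with more states or general transition matrices.

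We first turn a classical identity into a Pfaffian formula for the joint distribution, and show that the formula is stable. The main difficulty is to find the order. It may be non-unique or nearly so, and most correlations may be too small to estimate to any relative accuracy. Our approach is to treat the correlations as electrical conductances. Level sets of the resulting potentials are arcs of the true order. We show that *every* order respecting the level sets that are visible above the noise gives nearly the right distribution.

## 2 Pfaffian Algebra

We write $\|\cdot\|_1$ for the sum of the absolute values of an array. A cyclic order $\pi$ places a finite set on a circle. An *arc* is a set of consecutive points, and two disjoint pairs *cross* if their chords do. For a matching $M$, let $\mathrm{cr}_\pi(M)$ be its number of crossings. Subsets $A,A'$ of a set $U$ *overlap* if $A\cap A'$, $A\setminus A'$, $A'\setminus A$ and $U\setminus(A\cup A')$ are all nonempty.

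The Pfaffian of an array $(A_{ij})_{1\le i<j\le m}$, with $m$ even, is
$$\mathrm{Pf}(A)=\sum_{M\text{ perfect}}(-1)^{\mathrm{cr}(M)}\prod_{\{i,j\}\in M}A_{ij}.$$
It can be computed in $O(m^3)$ operations.

**Pair systems.** A pair system $\theta=(p,K)$ consists of functions $p_i(x_i)$ and $K_{ij}(x_i,x_j)=K_{ji}(x_j,x_i)$ for distinct $i,j\in[n]$. For $T\subseteq[n]$, define
$$F_\pi^T[\theta](x_T)=\sum_M(-1)^{\mathrm{cr}_\pi(M)}\prod_{\{i,j\}\in M}K_{ij}(x_i,x_j)\prod_{i\in T\text{ unmatched}}p_i(x_i),\tag{1}$$
where $M$ ranges over all matchings in $T$, perfect or not. We omit $T$ when $T=[n]$.

Suppose $|T|$ is even, and number its elements $1,2,\dots$ in the order $\pi$. Then
$$F_\pi^T[\theta](x_T)=\mathrm{Pf}\big(p_i(x_i)p_j(x_j)+(-1)^{i+j+1}K_{ij}(x_i,x_j)\big).\tag{2}$$
This follows from the expansion (Stembridge, 1990)
$$\mathrm{Pf}(A+B)=\sum_{|I|\text{ even}}(-1)^{\sum_{i\in I}i-|I|/2}\,\mathrm{Pf}(A_I)\,\mathrm{Pf}(B_{I^c})$$
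and the fact that the all-ones array has Pfaffian 1. If $|T|$ is odd, we first append a dummy index with $p=1$ and $K=0$.

For $s\in\{\pm1\}^n$, let $\theta^s$ be $\theta$ with each $K_{ij}$ replaced by $s_is_jK_{ij}$. Set
$$\Lambda_\pi(\theta)=\max_{T,s}\|F_\pi^T[\theta^s]\|_1,\qquad \Delta(\theta,\theta')=\sum_i\|p_i-p_i'\|_1+\sum_{i<j}\|K_{ij}-K_{ij}'\|_1.$$

We need two properties of (1). The first extends a perturbation argument that Kandiros et al. (2023) used for trees.

**Lemma 1.** *Let $\Delta=\Delta(\theta,\theta')$. For all $T$ and $s$,*
$$\|F_\pi^T[\theta'^s]-F_\pi^T[\theta^s]\|_1\le\Lambda_\pi(\theta)\,(e^\Delta-1).$$
*In particular, $\Lambda_\pi(\theta')\le\Lambda_\pi(\theta)e^\Delta$.*

*Proof.* Write $p'=p+a$ and $K'=K+D$, and expand (1). Group the terms by the set $I$ of indices carrying a factor $a_i$ and the matching $M$ of pairs carrying a factor $D_{ij}$. Let $T'$ be the remaining indices of $T$.

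Fix a starting point on the circle. For $i\in T'$, let $s_i^M=-1$ if an odd number of endpoints of $M$ precede $i$, and $s_i^M=1$ otherwise. A pair $\{i,j\}\subseteq T'$ crosses an even number of pairs of $M$ exactly when $s_i^Ms_j^M=1$. The group therefore sums to
$$\pm\prod_{i\in I}a_i\prod_{\{i,j\}\in M}D_{ij}\cdot F_\pi^{T'}[\theta^{s\cdot s^M}].$$
These factors depend on disjoint variables, so their $\ell_1$ norms multiply. The group with $I=M=\emptyset$ is $F_\pi^T[\theta^s]$. The other groups have total norm at most
$$\Lambda_\pi(\theta)\Big(\prod_i(1+\|a_i\|_1)\prod_{i<j}(1+\|D_{ij}\|_1)-1\Big)\le\Lambda_\pi(\theta)(e^\Delta-1).\qquad\blacksquare$$

The second is a Pfaffian version of the invariance of principal minors under transposition across a rank-one cut (Hartfiel & Loewy, 1984).

**Lemma 2.** *Let $A$ be an arc of $\pi$ with complement $B$, and obtain $\pi'$ by reversing $A$. Suppose $K_{ab}(x_a,x_b)=u_a(x_a)v_b(x_b)$ for all $a\in A$ and $b\in B$. Then $F_\pi^T[\theta^s]=F_{\pi'}^T[\theta^s]$ for all $T$ and $s$.*

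*Proof.* Absorb the signs $s$ into $K$, $u$ and $v$. Fix the pairs inside $A$, the pairs inside $B$, and the sets $A'\subseteq A$ and $B'\subseteq B$ that are matched to each other. Every bijection $A'\to B'$ gives the same product in (1).

A chord from $a\in A'$ to $B$ crosses a chord inside $A$ exactly when $a$ lies between its ends. This depends neither on the bijection nor on the direction of $A$. The same holds for chords inside $B$.

If $|A'|\ge2$, the crossings among the chords from $A'$ to $B'$ contribute the sign of the bijection, up to a fixed sign. These terms cancel under both orders. If $|A'|\le1$, the term is the same under both orders. ∎

## 3 Planar Latent Ising Models (PLMs)

Let $G$ be a finite graph drawn without crossings in a disk. Its vertices $1,\dots,n$, where $n\ge2$, lie on the boundary circle in a cyclic order $\pi$. Every vertex carries a hidden spin $\sigma_v\in\{\pm1\}$, with
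$$\mathbb P[\sigma]\propto\exp\Big(\sum_{uv\in E(G)}J_{uv}\sigma_u\sigma_v\Big),\qquad J_{uv}\in\mathbb R.$$
The observed variables $X_1,\dots,X_n$ take values in $[S]$. Given the spins they are independent, and $X_i$ is drawn from an arbitrary channel $O_i(\cdot\mid\sigma_i)$. We call this a PLM and write $P$ for the law of $(X_1,\dots,X_n)$.

A PLM is *ferromagnetic* if flipping some spins makes all couplings nonnegative. Such flips can be absorbed into the channels, so in this case we assume $J\ge0$.

Every zero-field Ising tree is a ferromagnetic PLM, with any of its vertices observed: place the vertices on the circle in depth-first order. Other PLMs include a grid observed on its perimeter and a planar multiscale pyramid observed on its bottom row. In these examples the Markov blanket of one observed variable can contain all the others.

Let $C_{ij}=\mathbb E[\sigma_i\sigma_j]$. A *circular minor* of a symmetric array $W$ is a determinant $\det(W_{a_rb_t})_{r,t\le k}$, where $a_1,\dots,a_k,b_k,\dots,b_1$ are distinct and in cyclic order. It involves only off-diagonal entries. We use two published results.

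**Fact 1** (Groeneveld et al., 1978; see also Aizenman et al., 2019). *For every $I\subseteq[n]$ of even size, listed in the order $\pi$, we have $\mathbb E\prod_{i\in I}\sigma_i=\mathrm{Pf}(C_I)$.*

This is a rational identity in the variables $\tanh J_{uv}$, so it holds for couplings of either sign.

**Fact 2** (Lis, 2017). *If $J\ge0$, all circular minors of $C$ are nonnegative.*

Both facts survive limits of the law of $(\sigma_1,\dots,\sigma_n)$. Our results therefore also allow infinite couplings, and in particular several observed variables attached to one spin.

## 4 Pfaffian Representation for PLMs

**Observable quantities.** Let $\theta=(p,K)$ be the pair system
$$p_i(x)=\mathbb P[X_i=x],\qquad K_{ij}(x,y)=\mathbb P[X_i=x,X_j=y]-p_i(x)p_j(y).$$
Each spin is unbiased, so $O_i(x\mid\sigma)=p_i(x)+\sigma f_i(x)$ for some $f_i$ with $\|f_i\|_1\le1$. Hence
$$K_{ij}(x,y)=f_i(x)f_j(y)C_{ij}.\tag{3}$$

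**Lemma 3.** *In every PLM, $\mathbb P[X_T=x_T]=F_\pi^T[\theta](x_T)$ for all $T$, and $\Lambda_\pi(\theta)=1$.*

*Proof.* Expand $\mathbb E\prod_{i\in T}(p_i+\sigma_if_i)$. Odd spin moments vanish. Fact 1 and (3) turn the even ones into (1). The system $\theta^s$ belongs to the PLM with channels $O_i(\cdot\mid s_i\sigma_i)$. Thus every $F_\pi^T[\theta^s]$ is a probability distribution. ∎

**Empirical estimates.** Let $\hat\theta=(\hat p,\hat K)$ be the same quantities computed from $N$ independent samples. We call $\hat\theta$ *$\xi$-accurate* if $\|\hat p_i-p_i\|_1\le\xi$ and $\|\hat K_{ij}-K_{ij}\|_1\le\xi$ for all $i\neq j$. Then $\Delta(\theta,\hat\theta)\le n^2\xi$.

For $\xi$-accuracy it suffices that every empirical pair marginal has $\ell_1$ error at most $\xi/3$. The expected error is at most $S/\sqrt N$. By McDiarmid's inequality and a union bound, $\hat\theta$ is $\xi$-accurate with probability at least $1-\delta$ when
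$$N\ge c\,\big(S^2+\log(n/\delta)\big)/\xi^2,\tag{4}$$
where $c$ is an absolute constant.

**Removing negative values.** For any order $\hat\pi$, write $\hat F^T=F_{\hat\pi}^T[\hat\theta]$. Each $\hat p_i$ sums to 1 and each $\hat K_{ij}$ has zero row and column sums. So $\hat F$ has total mass 1, and $\hat F^T$ is its marginal on $T$. It may take negative values. Define a probability distribution $\tilde P$ by
$$\tilde P(x_t\mid x_{<t})\ \propto\ \hat F^{[t]}(x_{\le t})_+,\tag{5}$$
where $z_+=\max(z,0)$. Evaluating or sampling $\tilde P$ takes $nS$ Pfaffians.

**Lemma 4.** *The distribution $\tilde P$ is well defined, and $\|\tilde P-P\|_1\le\|\hat F-P\|_1$.*

*Proof.* We claim that $\tilde P(x_{\le t})\le\hat F^{[t]}(x_{\le t})_+$. This holds for $t=0$. If $\tilde P(x_{<t})>0$, the normalizer in (5) is at least $\hat F^{[t-1]}(x_{<t})\ge\tilde P(x_{<t})>0$, which gives the induction step. Hence $\sum(\tilde P-P)_+\le\sum(\hat F-P)_+$. All three measures have mass 1, so these sums are half of the respective $\ell_1$ distances. ∎

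## 5 Spectral Algorithm for PLMs

Formula (2) requires the order $\pi$. Sections 5.1–5.3 construct a substitute for it when the model is ferromagnetic.

### 5.1 Electrical Representation

For symmetric weights $W\ge0$ on a set $U$, the Laplacian $L$ has off-diagonal entries $-W_{ij}$ and zero row sums. We write $L^\dagger$ for its pseudo-inverse and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. The *response matrix* of a resistor network maps potentials at its boundary nodes to the currents entering there, with current conserved at all other nodes.

**Fact 3** (Curtis et al., 1998; Colin de Verdière et al., 1996). *If all circular minors of $W$ are nonnegative, then $L$ is the response matrix of a resistor network drawn in a disk, with boundary nodes $U$ in the given cyclic order.*

By Facts 2 and 3, Ising correlations define a planar resistor network, generally different from $G$. We never construct this network. We use only the next lemma, which is the circular split structure of planar resistances (Forcey, 2023) stated in terms of potentials.

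**Lemma 5.** *Suppose $W$ has nonnegative circular minors and its positive entries connect $U$. Number $U=\{1,\dots,m\}$ in cyclic order, with $m\ge2$. Put $d_r=e_r-e_{r+1}$, with indices modulo $m$. For $r<t$, put*
$$I_{rt}=\{r+1,\dots,t\},\qquad w_{rt}=-d_r^\top L^\dagger d_t.$$

*(a) If $\phi=L^\dagger(e_a-e_b)$ and $\min_A\phi>\max_{U\setminus A}\phi$, then $A$ is an arc.*

*(b) We have $w_{rt}\ge0$. For $\phi=L^\dagger d_r$, every value of $\phi$ outside $I_{rt}$ exceeds every value inside by at least $w_{rt}$.*

*(c) We have $L^\dagger=\sum_{r<t}w_{rt}\,\Pi\mathbf 1_{I_{rt}}\mathbf 1_{I_{rt}}^\top\Pi$.*

*Proof.* (a) Take the network of Fact 3. Its boundary nodes lie in one component, since otherwise $L$ would be block diagonal. Discard the other components. The vector $\phi$ extends to the potential of a unit current from $a$ to $b$.

Choose a level strictly between $\max_{U\setminus A}\phi$ and $\min_A\phi$ that no node attains. Every component of the nodes above this level has positive net outflow, so it contains $a$. Thus the nodes above the level form a connected set containing $a$. Likewise, those below form a connected set containing $b$. Disjoint connected subgraphs of a disk drawing cannot contain crossing pairs of boundary nodes. So $A$ is an arc.

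(b) For $\phi=L^\dagger d_r$, every nontrivial superlevel set is an arc containing $r$ but not $r+1$. Hence $\phi$ is nondecreasing along $r+1,r+2,\dots,r$. The claim follows from $w_{rt}=\phi(t+1)-\phi(t)$.

(c) The product $d_q^\top\mathbf 1_{I_{rt}}$ is $-1$ for $q=r$, is $1$ for $q=t$, and is zero otherwise. So the two sides agree, as bilinear forms, on $(d_r,d_t)$ whenever $r\ne t$. Since $\sum_rd_r=0$, they also agree when $r=t$. The $d_r$ span $\mathbf 1^\perp$, and both sides annihilate $\mathbf 1$. ∎

### 5.2 Observable Conductances

The spins are hidden, so $C$ cannot be estimated directly. It is enough to estimate it up to a nonnegative scaling of rows and columns.

For each $i$, choose $j\ne i$ and $y\in[S]$ to maximize $\|\hat K_{ij}(\cdot,y)\|_1$. Let $\psi_i\in\{\pm1\}^S$ be the sign vector of that column. Define
$$\hat W_{ij}=|\psi_i^\top\hat K_{ij}\psi_j|,\qquad \lambda_i=|\psi_i^\top f_i|,\qquad W_{ij}=\lambda_i\lambda_jC_{ij}.\tag{6}$$
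The algorithm uses only $\hat W$. Call $i$ *weak* if $\|K_{ij}\|_1\le4S\xi$ for all $j\neq i$.

**Lemma 6.** *Suppose the PLM is ferromagnetic and $\hat\theta$ is $\xi$-accurate. Then $W$ has nonnegative circular minors, and*
$$0\le W_{ij}\le\|K_{ij}\|_1\le1,\qquad|\hat W_{ij}-W_{ij}|\le\xi.$$
*If $i$ is not weak, then $0<\|f_i\|_1\le2\lambda_i$.*

*Proof.* The first assertions follow from Fact 2, from (3), and from $W_{ij}=|\psi_i^\top K_{ij}\psi_j|$.

Let $\mu$ be the norm of the column chosen for $i$. If $\mu<3\xi$, then $\|K_{ij}\|_1\le3S\xi+\xi$ for every $j$, so $i$ is weak. Otherwise, the corresponding true column is $\kappa f_i$ for some scalar $\kappa$, and
$$|\kappa|\lambda_i\ge\mu-\xi>0,\qquad|\kappa|\,\|f_i\|_1\le\mu+\xi\le2(\mu-\xi).\qquad\blacksquare$$

### 5.3 Spectral Algorithm

For a target accuracy $\epsilon\in(0,1]$, set
$$\tau_0=\frac{\epsilon}{40n^2},\qquad \xi=\frac{\epsilon\,\tau_0^2}{10\,S\,n^{10}},\qquad \eta=\frac{n^4\xi}{\tau_0^2}=\frac{\epsilon}{10\,S\,n^6}.\tag{7}$$

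---

**Algorithm 1** Spectral Algorithm for Planar Latent Ising Models

**In:** $N$ samples and an accuracy $\epsilon$.
**Out:** An estimate $\hat F$ of the joint distribution, and a distribution $\tilde P$.

1. Compute $\hat\theta$ and the weights $\hat W$ in (6).
2. Choose $\tau\in[\tau_0,2\tau_0]$ at distance more than $\xi$ from every $\hat W_{ij}$. Find the components of the graph $\{ij:\hat W_{ij}>\tau\}$.
3. For each component $U$, form the Laplacian $\hat L$ from *all* weights $\hat W_{ij}$ with $i,j\in U$. For every $a\ne b$ in $U$, sort the entries of $\hat L^\dagger(e_a-e_b)$. At each gap larger than $\eta$, record the set of indices above the gap.
4. Find a cyclic order of each component in which all its recorded sets are arcs. If there is none, use any order. Concatenate these orders to obtain $\hat\pi$.
5. Return $\hat F=F_{\hat\pi}[\hat\theta]$, evaluated by (2), and $\tilde P$ from (5).

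---

The threshold in step 2 exists because $n^2\xi<\tau_0$. For step 4, fix one element of $U$ and replace every recorded set containing it by its complement. We must then order the remaining elements so that every set is an interval.

**Fact 4** (Booth & Lueker, 1976). *An order making all sets of a given family intervals can be found, if one exists, in time linear in the size of the input. All such orders are the leaf orders of one rooted tree, under arbitrary permutations of the children of certain nodes and reversals of the children of the others.*

Steps 1–4 take $O(Nn^2+n^2S^2+n^4)$ arithmetic operations. Afterwards, any entry of any marginal of $\hat F$ costs $O(n^3)$.

### 5.4 Sample Complexity

The proofs of the following results are in the appendix. In both theorems, $\epsilon,\delta\in(0,1]$ and $c'$ is an absolute constant.

**Theorem 1** (order given, arbitrary signs). *Let $P$ be any PLM, and let $\hat F=F_\pi[\hat\theta]$ use its true cyclic order. If*
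$$N\ge c'\,\frac{n^4}{\epsilon^2}\Big(S^2+\log\frac n\delta\Big),$$
*then with probability at least $1-\delta$, both $\|\hat F-P\|_1\le\epsilon$ and $\|\tilde P-P\|_1\le\epsilon$.*

**Theorem 2** (graph and order unknown, ferromagnetic). *Let $P$ be any ferromagnetic PLM. If*
$$N\ge c'\,\frac{S^2n^{28}}{\epsilon^6}\Big(S^2+\log\frac n\delta\Big),$$
*then with probability at least $1-\delta$, the outputs of Algorithm 1 satisfy $\|\hat F-P\|_1\le\epsilon$ and $\|\tilde P-P\|_1\le\epsilon$.*

**Corollary 3.** *Let $P$ and $P'$ be ferromagnetic PLMs, possibly with different graphs and cyclic orders. If each of their pair marginals differs by at most $\xi/3$ in $\ell_1$, with $\xi$ as in (7), then $\|P-P'\|_1\le2\epsilon$.*

The hidden graph may be exponentially larger than $n$ without affecting either bound. For binary observations, Theorem 1 matches the known-tree bound of Kandiros et al. (2023). Theorem 2 has the same dependence on $\epsilon$ as their unknown-tree bound and a larger exponent of $n$, which we have not tried to optimize. Their algorithms return an Ising tree, whereas ours returns only a formula and a sampler.

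## 6 Discussion

**Graphs covered by the representation.** Planarity can be replaced by a condition on paths. Call a graph with cyclically ordered vertices $1,\dots,n$ *cross-free* if no two vertex-disjoint paths join two crossing pairs. The following is a consequence of the two paths theorem, and we claim no novelty for it. Related characterizations of Pfaffian correlations are due to van Engelenburg & Lis.

**Proposition 4.** *Let $n\ge4$. For a zero-field Ising model on a cross-free graph, the law of $(\sigma_1,\dots,\sigma_n)$ is that of a planar model with the same boundary order, which is ferromagnetic if the original is. On a graph that is not cross-free, Fact 1 fails for some nonnegative couplings.*

*Proof.* Suppose the graph is cross-free. Add a cycle through $1,\dots,n$, in their cyclic order, with zero couplings. The two paths theorem (see Kawarabayashi et al., 2018) says that the graph can be reduced to a plane graph in which this cycle bounds a face. Each reduction deletes a set of vertices off the cycle that has at most three neighbors, and joins those neighbors pairwise.

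Summing out the deleted spins gives a positive, flip-invariant function of at most three spins. Its logarithm is a constant plus pairwise couplings. If $J\ge0$, these couplings are nonnegative, because marginalization preserves log-supermodularity (Karlin & Rinott, 1980).

Now suppose disjoint paths join crossing pairs $\{i,k\}$ and $\{j,l\}$. Put positive couplings on these paths and zero elsewhere. Then $\mathbb E[\sigma_i\sigma_j\sigma_k\sigma_l]=C_{ik}C_{jl}>0$, while the Pfaffian is $-C_{ik}C_{jl}$. ∎

Both theorems therefore hold on all cross-free graphs.

**External fields.** Under the noisy parity assumption, the efficient learning in Theorem 1 cannot be extended to models with external fields. To see this, realize the construction of Mossel & Roch (2006) with the standard penalty $\beta(s+x+s'-1-2a)^2$ on four spins. It vanishes for exactly one value of $a$ if $s'=sx$, and for none otherwise. It is an Ising energy with fields on a triangle with $a$ inside.

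A chain of such triangles, with its first $s$ fixed by a field, computes the parity of any chosen subset of the inputs. All inputs and the last $s$ lie on the outer face. Observe the inputs directly and the last $s$ through a noisy channel. For $\beta$ a large multiple of $n$, the result is exponentially close to a noisy parity distribution, and an accurate evaluator would predict the parity.

## 7 Conclusion

We have shown that ferromagnetic zero-field Ising models on unknown planar graphs, observed along one face, can be learned from pair marginals in polynomial time. With the boundary order given, the same holds for couplings of any sign. The results are theoretical, and we report no experiments. Three cases are not settled here: couplings of mixed sign with an unknown order, observations on several faces, and learning with an Ising model as the output.

## Appendix: Proofs

### A.1 Proof of Theorem 1

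Apply (4) with accuracy $\epsilon/(2n^2)$. With probability at least $1-\delta$, we have $\Delta(\theta,\hat\theta)\le\epsilon/2$. Lemmas 1 and 3 give $\|\hat F-P\|_1\le e^{\epsilon/2}-1\le\epsilon$. Lemma 4 gives the bound for $\tilde P$. ∎

### A.2 Orders with Common Arcs

**Lemma 7.** *Suppose every member of a family $\mathcal A$ is an arc in each of two cyclic orders. Then one order can be turned into the other by a sequence of arc reversals, in which no reversed arc overlaps a member of $\mathcal A$.*

*Proof.* Call an order admissible if all members of $\mathcal A$ are arcs in it. Fix one element as in Section 5.3 and take the tree of Fact 4. Reversing all leaves below a node preserves admissibility. So does reversing all leaves below two adjacent children of a node whose children may be permuted.

To reverse the children of a node, reverse all its leaves and then reverse the leaves of each child. Two adjacent children can be swapped in the same way. Hence any two admissible orders are joined by arc reversals that pass only through admissible orders.

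Finally, suppose a reversed arc $A$ overlapped some $A'\in\mathcal A$. Up to reflection, the circle would read $A\setminus A'$, then $A\cap A'$, then $A'\setminus A$, then the rest, with all four parts nonempty. After the reversal, $A'$ would not be an arc. ∎

### A.3 Proof of Theorem 2

By (4), we may assume that $\hat\theta$ is $\xi$-accurate, with $\xi$ as in (7). The rest of the argument is deterministic. We construct a pair system $\theta'$ close to $\theta$ on which $\pi$ and $\hat\pi$ give *exactly* the same formula. It is used only in the analysis and need not come from a probability model.

**Step 1: the components.** By Lemma 6 and the choice of $\tau$, we have $\hat W_{ij}>\tau$ if and only if $W_{ij}>\tau$. Since $4S\xi\le\tau$, every weak index is a singleton component. If neither $i$ nor $j$ is weak, then $\|K_{ij}\|_1\le4W_{ij}$ by (3) and Lemma 6. Therefore
$$\|K_{ij}\|_1\le4\tau\quad\text{whenever }i,j\text{ lie in different components}.\tag{8}$$

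Next, no pair in one component crosses a pair in another under $\pi$. Otherwise, paths joining these pairs within their components would contain crossing edges $ik$ and $jl$, each of weight more than $\tau$. The circular minor on these four points gives
$$W_{il}W_{jk}\ge W_{ik}W_{jl}>\tau^2.$$
This is impossible, because both $il$ and $jk$ join different components.

**Step 2: the recorded sets.** Fix a component $U$ of size $m\ge2$. Let $L$ and $\hat L$ be the Laplacians of $W$ and $\hat W$ on $U$. Lemma 5 applies to $L$ with the order induced by $\pi$.

In both networks, any two nodes are joined by a path of conductances greater than $\tau$. So all effective resistances are at most $n/\tau$. By the maximum principle, the potential of a unit current between two nodes varies by at most $n/\tau$.

Let $u=e_a-e_b$ and $v=e_c-e_d$, and put $\phi=L^\dagger u$ and $\chi=\hat L^\dagger v$. Both Laplacians have kernel spanned by $\mathbf 1$, so $L^\dagger-\hat L^\dagger=L^\dagger(\hat L-L)\hat L^\dagger$. Hence
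$$|u^\top(L^\dagger-\hat L^\dagger)v|=\Big|\sum_{i<j}(\hat W_{ij}-W_{ij})(\phi_i-\phi_j)(\chi_i-\chi_j)\Big|\le n^2\xi\Big(\frac n\tau\Big)^2\le\eta.$$
Thus every potential difference is estimated to within $\eta$. This has two consequences.

- On a recorded set, the true potential is strictly larger than on its complement. By Lemma 5(a), the set is an arc of $\pi|_U$. So step 4 succeeds.
- Call $I_{rt}$ *heavy* if $w_{rt}>2\eta$, and *light* otherwise. By Lemma 5(b), the complement of every heavy arc is recorded.

**Step 3: removing the light arcs.** Split the sum in Lemma 5(c) as $L^\dagger=H+E$, where $H$ collects the heavy arcs and $E$ the light ones. We regard all matrices as operators on $\mathbf 1^\perp$.

The matrix $Q=L^{1/2}EL^{1/2}$ is positive semidefinite. Since $W\le1$, every cut has weight at most $m^2/4$. Therefore
$$\operatorname{tr}Q=\sum_{\text{light}}w_{rt}\,\mathbf 1_{I_{rt}}^\top L\,\mathbf 1_{I_{rt}}\le\frac{m^2}{2}\cdot2\eta\cdot\frac{m^2}{4}=\frac{m^4\eta}{4}\le\frac12.$$
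So $H=L^{-1/2}(I-Q)L^{-1/2}$ is invertible on $\mathbf 1^\perp$. Define $L'=H^\dagger$ and $W'_{ij}=-L'_{ij}$ for $i\ne j$. Then
$$0\preceq L'-L=L^{1/2}\big((I-Q)^{-1}-I\big)L^{1/2}\preceq2L^{1/2}QL^{1/2}.$$
The largest eigenvalue of $L$ is at most $m$, so $\operatorname{tr}(L'-L)\le m^5\eta/2$. A positive semidefinite matrix $Z$ satisfies $|Z_{ij}|\le(Z_{ii}+Z_{jj})/2$. It follows that
$$\sum_{i<j\text{ in }U}|W'_{ij}-W_{ij}|\le\frac m2\operatorname{tr}(L'-L)\le\frac{m^6\eta}{4}.\tag{9}$$

**Step 4: rank-one blocks.** Let $A$ be a nonempty proper subset of $U$ that overlaps no heavy arc, and let $B=U\setminus A$. We claim that the block $W'_{B,A}$ has rank at most one.

Take $u\in\mathbf 1^\perp$ supported on $A$. For each heavy arc $I$, the vector $\mathbf 1_I$ is constant on $A$ or constant on $B$. In the first case $\mathbf 1_I^\top u=0$. Hence
$$Hu=\sum_{\text{heavy}}w_{rt}\,(\mathbf 1_{I_{rt}}^\top u)\,\Pi\mathbf 1_{I_{rt}}$$
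is constant on $B$. Subtract that constant from all entries to get a vector $z$ that vanishes on $B$. Then $L'z=u$, so $L'_{B,A}z_A=0$.

The map $u\mapsto z_A$ is linear and injective on a space of dimension $|A|-1$. So the kernel of $L'_{B,A}$ has dimension at least $|A|-1$, which proves the claim.

**Step 5: the system $\theta'$.** For $i$ in a component of size at least two, put $g_i=f_i/\lambda_i$. Such an index is not weak, so $\|g_i\|_1\le2$. Within a component we have $K_{ij}(x,y)=g_i(x)g_j(y)W_{ij}$.

Define $\theta'=(p,K')$ by setting $K'_{ij}(x,y)=g_i(x)g_j(y)W'_{ij}$ within components, and $K'_{ij}=0$ between components. By (7), (8) and (9),
$$\Delta(\theta,\theta')\le2n^2\tau+n^6\eta\le\epsilon/5.\tag{10}$$

Pairs from different components do not cross under $\pi$, by Step 1, or under $\hat\pi$, by construction. So for either order, the sum (1) for $\theta'^s$ is a product over the components.

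Within a component, all recorded sets are arcs of both orders. Lemma 7 joins the two orders by reversals of arcs that overlap no recorded set. By Step 2, these arcs overlap no heavy arc. By Step 4, $K'$ has the product form required by Lemma 2 across each of them. Therefore
$$F_{\hat\pi}^T[\theta'^s]=F_\pi^T[\theta'^s]\quad\text{for all }T\text{ and }s.\tag{11}$$

**Step 6: conclusion.** Lemmas 1 and 3, together with (10) and (11), give
$$\|F_{\hat\pi}[\theta']-P\|_1\le e^{\epsilon/5}-1,\qquad\Lambda_{\hat\pi}(\theta')=\Lambda_\pi(\theta')\le e^{\epsilon/5}.$$
Also $\Delta(\theta',\hat\theta)\le\epsilon/5+n^2\xi\le3\epsilon/10$. Apply Lemma 1 again, now in the order $\hat\pi$:
$$\|\hat F-P\|_1\le e^{\epsilon/5}\big(e^{3\epsilon/10}-1\big)+e^{\epsilon/5}-1=e^{\epsilon/2}-1\le\epsilon.$$
Lemma 4 gives the same bound for $\tilde P$. ∎

### A.4 Proof of Corollary 3

Run Algorithm 1 with $\hat\theta$ equal to the exact pair system of $P$. This input is $\xi$-accurate for both $P$ and $P'$. By the deterministic argument of Section A.3, the output is within $\epsilon$ of each. ∎

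## References

Aizenman, M., Duminil-Copin, H., Tassion, V., and Warzel, S. Emergent planarity in two-dimensional Ising models with finite-range interactions. *Invent. Math.*, 2019.

Anandkumar, A. and Valluvan, R. Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Ann. Statist.*, 2013.

Booth, K. and Lueker, G. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *J. Comput. Syst. Sci.*, 1976.

Bresler, G., Koehler, F., and Moitra, A. Learning restricted Boltzmann machines via influence maximization. In *STOC*, 2019.

Colin de Verdière, Y., Gitler, I., and Vertigan, D. Réseaux électriques planaires II. *Comment. Math. Helv.*, 1996.

Cryan, M., Goldberg, L. A., and Goldberg, P. W. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 2001.

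Curtis, E., Ingerman, D., and Morrow, J. Circular planar graphs and resistor networks. *Linear Algebra Appl.*, 1998.

van Engelenburg, D. and Lis, M. On Pfaffians in spin models. arXiv preprint.

Forcey, S. Circular planar electrical networks, split systems, and phylogenetic networks. *SIAM J. Appl. Algebra Geom.*, 2023.

Galashin, P. and Pylyavskyy, P. Ising model and the positive orthogonal Grassmannian. *Duke Math. J.*, 2020.

Groeneveld, J., Boel, R., and Kasteleyn, P. Correlation-function identities for general planar Ising systems. *Physica A*, 1978.

Hartfiel, D. and Loewy, R. On matrices having equal corresponding principal minors. *Linear Algebra Appl.*, 1984.

Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *COLT*, 2009.

Johnson, J., Oyen, D., Chertkov, M., and Netrapalli, P. Learning planar Ising models. *JMLR*, 2016.

Kandiros, V., Daskalakis, C., Dagan, Y., and Choo, D. Learning and testing latent-tree Ising models efficiently. In *COLT*, 2023.

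Karlin, S. and Rinott, Y. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.

Kawarabayashi, K., Thomas, R., and Wollan, P. A new proof of the flat wall theorem. *J. Combin. Theory Ser. B*, 2018.

Lis, M. The planar Ising model and total positivity. *J. Stat. Phys.*, 2017.

Moitra, A., Mossel, E., and Sandon, C. Learning to sample from censored Markov random fields. In *COLT*, 2021.

Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.

Parikh, A., Song, L., and Xing, E. A spectral algorithm for latent tree graphical models. In *ICML*, 2011.

Parikh, A., Song, L., Ishteva, M., Teodoru, G., and Xing, E. A spectral algorithm for latent junction trees. In *UAI*, 2012.

Stembridge, J. Nonintersecting paths, Pfaffians, and plane partitions. *Adv. Math.*, 1990.
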